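# Long-Term Fairness in a Single Episode with Unknown, Gradual Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic guarantees for long-term fairness restart the population many times. A real population is never restarted, and some of its changes cannot be undone. We study one episode of $H$ decisions, in which a learner sees only estimates of its own loss and disparity and competes with the best fair policy that knows the dynamics. We assume that the dynamics are deterministic and *gradual*: the interaction among any $k$ past decisions is at most $M_k/H^k$. We assume no mixing, recoverability or parametric model.

For a fixed finite action set and log-convex $M$, we prove that regret and constraint violation $o(H)$ are attainable if and only if $\sum_k M_k/M_{k+1}=\infty$. The analytic class $M_k=k!B^k$ meets this condition, and it contains analytic dynamics with steps of order $1/H$ on any Banach space. For this class, with one sample per step, the minimax rate is $He^{-\Theta(\sqrt{\log H})}$ for a fixed finite action set and $He^{-\Theta(\log^{1/3}H)}$ for continuous actions with Lipschitz effects. If the model is jointly analytic in a finite-dimensional state and action, and feedback is exact, regret and violation are polylogarithmic in $H$. The guarantees are statistical, and we do not claim computational efficiency.

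## 1 Introduction

A classifier used in lending, hiring or admissions changes the population on which it will next be used. Yin, Raab, Liu and Liu (2023) formulated the resulting problem as constrained reinforcement learning (RL): minimize cumulative loss, subject to a budget on cumulative disparity, without knowing how the population responds. For linear MDPs of dimension $d$, they bounded regret and *distortion* (violation of the budget) by $\tilde O(H^2\sqrt{d^3K})$ over $K$ episodes of length $H$.

An institution that serves one population has $K=1$, where this bound says nothing. The usual replacement for restarts is to assume that mistakes can be reversed or are eventually forgotten. That assumption is hard to defend here, since lasting harm is the reason to study long-term fairness.

Our main contribution is to determine when a gradually changing population can be controlled in one episode. The idea is that **for a sufficiently regular population, one short opening experiment reveals the long-term consequences of every policy**. The learner never needs to undo this experiment, because its effect can be inverted algebraically.

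We prove three results for deterministic dynamics in which each decision has an effect of order $1/H$.

1. For a fixed finite action set and a log-convex regularity class, sublinear regret and distortion are possible exactly when the class is quasi-analytic. Infinite differentiability is not enough, even with noiseless feedback (Theorem 3.4).
2. For the analytic class, we determine the minimax rate, up to constants in its exponent, as a function of the horizon, the sample size and the number of actions. The state is hidden and may be infinite-dimensional (Theorem 3.5).
3. For models jointly analytic in a finite-dimensional state and action, exact feedback gives polylogarithmic regret and distortion (Theorem 3.6). This covers the Gaussian replicator model of Yin et al. under weak selection.

Section 4 extends the upper bound for finite action sets to the random fluctuations of a finite population. Our assumptions and the linear MDP assumption are incomparable.

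### 1.1 Related Work

**Dynamics of Fairness.** Liu et al. (2018), Mouzannar et al. (2019) and Raab and Liu (2021) analyze the delayed effects of fairness interventions in specified population models. Yin et al. (2023) allow unknown dynamics but learn across episodes. The mean-field RL guarantees of Pásztor et al. (2021) and Huang et al. (2024) are also episodic.

**Learning without Restarts.** Guarantees on one trajectory typically require a bounded diameter (Jaksch et al., 2010), stability (Sukhija et al., 2024), or comparators that mix (Golowich et al., 2024). Against an arbitrary environment with unbounded memory, sublinear policy regret is impossible (Arora et al., 2012). Heidari et al. (2016) allow irreversible change when each arm's reward depends monotonically on its own number of pulls. We allow permanent, nonmonotone interactions among all actions.

**Universal Inputs and Extrapolation.** The closest earlier idea is the *universal input* of Sussmann (1979) and Sontag and Wang (2008). This is a single input whose noiseless output distinguishes any two analytic systems that some input distinguishes. Those results are qualitative. Our Lemma A.2 is a quantitative, noise-tolerant counterpart, and its precision determines the regret. Musavi et al. (2024) give finite-sample identification bounds for linearly parameterized analytic systems with an observed state.

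We use a discrete Chen–Fliess expansion (Fliess, 1981), which also underlies regression on signatures (Levin et al., 2013). Extrapolating in the probability of retaining a treatment appears in the rollout designs of Cortez et al. (2022). Stability estimates for analytic continuation are classical; see Trefethen (2020). One of our lower bounds uses the adaptive sensing argument of Arias-Castro et al. (2013).

## 2 Problem Formulation

**State, Action, and Policy.** A state $s$ describes the population, for example through the joint distribution of features, labels and groups. An action $a\in\mathcal A$ is a classifier. It incurs loss $\mathscr L(s,a)\in[0,1]$ and disparity $\mathscr D(s,a)\in[0,1]$. A *word* is a sequence of at most $H$ actions, and a *plan* is a word of length $H$. A *policy* is a distribution over plans.

**Dynamics.** The initial state is fixed. The next state is a deterministic function of the current state and action, so observing the state would not help a policy that knows the dynamics. Let $s(w)$ be the state after the word $w$. The *responses* of the population are the functions

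$$y_{F,a}(w)=F(s(w),a),\qquad F\in\{\mathscr L,\mathscr D\},\quad a\in\mathcal A.$$

Every collection of $[0,1]$-valued responses defines a population, whose state is the history itself.

**Value Functions.** For a plan $w=a_1\cdots a_H$, put $V_F(w)=\sum_{h=1}^H y_{F,a_h}(a_1\cdots a_{h-1})$. Extend this to policies by expectation. For a known, feasible budget $\bar D$, the benchmark is

$$V^\star=\inf\{V_{\mathscr L}(\pi):V_{\mathscr D}(\pi)\le\bar D\}.$$

We do not require Slater's condition.

**The Online Setting.** The learner plays one episode and never sees the state. After each action it receives estimates of that step's loss and disparity. Given the past and the action, each error $\xi$ satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/(2m)}$ for all real $\lambda$. Here $m\in\{1,2,\ldots,\infty\}$, and $m=\infty$ means exact feedback.

An average of $m$ independent unbiased estimates in $[-1,1]$ meets this condition. For a squared gap between group rates, the product of two independent estimates of the gap is unbiased. Our lower bounds use averages of $m$ Bernoulli samples.

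If $W$ is the plan that the learner ends up playing, define

$$\operatorname{Regret}=\mathbb E V_{\mathscr L}(W)-V^\star,\qquad \operatorname{Distortion}=\max\{0,\mathbb E V_{\mathscr D}(W)-\bar D\}.$$

For a known class of populations, the minimax value is

$$\mathfrak R=\inf_{\text{learner}}\ \sup_{\text{population},\,\bar D}\ \max\{\operatorname{Regret},\operatorname{Distortion}\}.$$

## 3 Algorithms and Analysis

### 3.1 ProbeFair

For a set $I$ of positions in $w$, let $w\setminus I$ be the word with those positions deleted. The *interaction* among the decisions in $I$ is

$$\partial_Iy(w)=\sum_{U\subseteq I}(-1)^{|U|}y(w\setminus U).$$

**Assumption 3.1 (Gradual response).** There is a known positive sequence $M$, with $M_0=1$, such that every response satisfies

$$|\partial_Iy(w)|\le M_{|I|}H^{-|I|}\qquad\text{for all }w\text{ and }I.$$

We call the population *$B$-analytic* if this holds with $M_k=k!B^k$, where $B\ge1$.

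Thus one decision has an effect of order $1/H$. The effect may be permanent, and the effects of many decisions may add up to a change of order one. The next condition is a convenient way to verify the assumption.

**Assumption 3.2 (Analytic dynamics).** The states reachable within $H$ steps lie in a subset $\mathcal S$ of a complex Banach space, and

$$s_{h+1}=s_h+f(s_h,a_h)/H.$$

For each $a$, the maps $f(\cdot,a)$, $\mathscr L(\cdot,a)$ and $\mathscr D(\cdot,a)$ extend holomorphically to the $\rho$-neighborhood of $\mathcal S$, with norm at most $C_0$. The constants $\rho\in(0,1]$ and $C_0\ge2$ are known.

We say that the model has *dimensions $(n,p)$* if $\mathcal S=[0,1]^n$, $\mathcal A=[0,1]^p$, and the extension and bound hold jointly in $(s,a)$, in the sup norm.

**Lemma 3.3.** Assumption 3.2 implies that the population is $B$-analytic, with $B$ depending only on $C_0$ and $\rho$.

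#### 3.1.1 Explicit Construction

ProbeFair takes a known class $\mathcal P$ satisfying Assumption 3.1, a set $\mathcal A_0\subseteq\mathcal A$ of $A$ actions, and positive integers $k,\nu,b$. Put

$$d=2k,\quad N=Ad,\quad \Gamma=2d^2,\quad J=\Big\lfloor\frac{\nu}{AN\Gamma}\Big\rfloor,\quad r=\frac bH,\quad \delta=\frac{r^k}{8(16\nu)^{5k}}.$$

**The Probe.** Let $e_1,\ldots,e_N$ list $\mathcal A_0$ in a fixed order $d$ times. An *$a$-block* with pattern $x\in\{0,\ldots,\Gamma-1\}^N$ plays each $e_i$ in turn for $bx_i$ steps, and then plays $a$ for $b$ steps.

The *reading* of a function $y$ in this block is its average over the $b$ histories at which those final steps are taken. Averaging the feedback from those steps estimates the readings of $y_{\mathscr L,a}$ and $y_{\mathscr D,a}$.

The probe contains $J$ blocks for each $a\in\mathcal A_0$, so its length is at most $\nu b$. Its patterns are fixed in advance by Lemma A.2. A population is *consistent* if its readings are within $\delta$ of all the estimates.

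**Extrapolation Error.** Let $\omega(k)$ be the supremum of $|\varphi(1)|$ over smooth functions $\varphi$ on $[0,1]$ such that

$$\|\varphi^{(j)}\|_\infty\le2M_j\quad(j\ge0),\qquad |\varphi^{(j)}(0)|\le e^{-k}\quad(j\le k).$$

> **Algorithm 1: ProbeFair**
>
> 1. Play the probe and choose any consistent population in $\mathcal P$.
> 2. In that population, minimize $V_{\mathscr L}(\pi)$ to within $1$, subject to $V_{\mathscr D}(\pi)\le\bar D+H\omega(k)$.
> 3. Draw a plan from $\pi$. Play it from its first action until the episode ends.
>
> If a required choice does not exist, act arbitrarily.

#### 3.1.2 Analysis

ProbeFair attains all the upper bounds below. The lower bounds hold once $H$ exceeds an absolute constant, and they apply to regret even when $\mathscr D\equiv0$. Proofs are in Appendix A.

**Theorem 3.4 (Learnability).** Fix a finite action set with at least two elements, any $m\le\infty$, and a log-convex sequence $M$. For the class of all populations satisfying Assumption 3.1,

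$$\mathfrak R=o(H)\quad\Longleftrightarrow\quad\sum_{k\ge0}\frac{M_k}{M_{k+1}}=\infty.$$

If the sum is finite, then $\mathfrak R=\Omega(H)$.

**Theorem 3.5 (Optimal rates).** In each of the following cases,

$$cHe^{-C\kappa}\le\mathfrak R\le CHe^{-c\kappa}.$$

**(a)** The class consists of all $B$-analytic populations with $A\ge2$ actions, and

$$\kappa=\min\left\{\frac{\log H}{\log A},\ \sqrt{\frac{\log(Hm)}{\log A}}\right\}.$$

**(b)** The class consists of all $B$-analytic populations with $\mathcal A=[0,1]^p$ in which moving every past and current action by at most $t$ changes the loss and disparity by at most $Bt$, and

$$\kappa=\min\left\{\sqrt{\log H},\ \log^{1/3}(Hm)\right\}.$$

The positive constants $c,C$ depend only on $B$, and in (b) also on $p$.

**Theorem 3.6 (Finite-dimensional states).** For the class satisfying Assumption 3.2 with dimensions $(n,p)$,

$$cHe^{-C\sqrt{\log(Hm)}}\le\mathfrak R\le C(\log H)^{2n+8p+6}+CHe^{-c\sqrt{\log(Hm)}},$$

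where $c,C>0$ depend only on $n,p,C_0,\rho$. In particular, exact feedback gives polylogarithmic regret and distortion in one episode.

## 4 Population Environments

### 4.1 Replicator Dynamics

Yin et al. update the qualification rate $q_g$ of each group by the replicator equation. Suppose that selection is weak, so that label $y\in\{-1,1\}$ has fitness $1+u_y^g/H$ with a bounded payoff $u_y^g$. The update then has the form in Assumption 3.2, with

$$f_g(q,a)=\frac{q_g(1-q_g)(u_1^g-u_{-1}^g)}{1+\big(q_gu_1^g+(1-q_g)u_{-1}^g\big)/H}.$$

With Gaussian features, acceptance probabilities are entire functions of the thresholds. Their payoffs, losses and disparities are polynomials in these probabilities and in $q$. Theorem 3.6 therefore applies, for large $H$, when thresholds range over a bounded interval. Their assumption of a fully observed state corresponds to $m=\infty$.

The learner need not know that the dynamics have this form. Payoffs may also differ between groups or depend analytically on the rates of all groups.

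### 4.2 Finite Populations

When individuals in a population of size proportional to $H$ revise their choices one at a time, the state has martingale fluctuations.

**Corollary 4.1.** Suppose that Assumption 3.2 holds in a Hilbert space, with $A\ge2$ actions. Let the realized state start at $s_1$, remain in $\mathcal S$, and satisfy

$$\tilde s_{h+1}=\tilde s_h+\big(f(\tilde s_h,a_h)+\zeta_h\big)/H,$$

where, given the past and the action, $\zeta_h$ has mean zero and second moment at most $C_0^2$. Then regret and distortion at most $CHe^{-c\sqrt{\log H/\log A}}$ are attainable with $m=1$. The benchmark is the best feasible policy that knows the dynamics and observes the state. The constants depend only on $C_0,\rho$.

**Concluding remarks.** Irreversibility alone does not prevent learning a fair long-term policy. For gradual dynamics, the question is whether early behavior determines later behavior, and Theorem 3.4 locates that boundary. The lower bounds also show that, with sampled feedback, the average regret over the analytic class cannot decay like any power of $H$. Our constants deteriorate quickly with $B$, so useful bounds at moderate horizons will require more knowledge of the population.

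## A Proofs

### A.1 Proof of the Upper Bounds

**Outline.** We expand each response around the empty history. Lemma A.1 shows that the first few coefficients determine the response on all words. Lemma A.2 recovers these coefficients from the probe. We derive the upper bounds first and prove the lemmas afterwards. Classical facts are collected in Section A.6.

Define the *coefficient* of $y$ at a word $u$ by

$$\mu_y(u)=H^{|u|}\,\partial_{\{1,\ldots,|u|\}}y(u).$$

Let $w_I$ be the subword of $w$ at the positions $I$. Möbius inversion gives

$$y(w)=\sum_I\mu_y(w_I)H^{-|I|}.\tag{1}$$

**Lemma A.1 (Continuation).** Suppose that two responses satisfy Assumption 3.1, and that their coefficients differ by at most $e^{-k}$ on all words of length at most $k$. Then the responses differ by at most $\omega(k)$ on every word.

If $M_j=j!B^j$, then $\omega(k)\le Ce^{-ck}$, with constants depending on $B$. If $M$ is log-convex and $\sum_j M_j/M_{j+1}=\infty$, then $\omega(k)\to0$.

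Consider the vectors $(\mu_y(u))_u$, indexed by the words over $\mathcal A_0$ of length at most $d$. Let $\mathcal N(\eta)$ be their sup-norm covering number at radius $\eta$, as $y$ ranges over the responses $y_{F,a}$, with $a\in\mathcal A_0$, of all populations in $\mathcal P$.

**Lemma A.2 (Identification).** Suppose that $B\ge1$, that $M_j\le j!B^j$ for $j\le2k+1$, and that

$$r\le B^{-2}(16\nu)^{-7},\qquad 2^J>A\,\mathcal N(\delta/4)^2,\qquad bm\ge\delta^{-3}.\tag{2}$$

Then the patterns can be fixed so that the following holds with probability at least $1-\delta$. The true population is consistent. For every consistent population, every $F$ and every $a\in\mathcal A_0$, the coefficients of $y_{F,a}$ on words over $\mathcal A_0$ of length at most $k$ are within $\nu^{-k}$ of the true ones.

**From prediction to control.** Suppose that, with probability at least $1-\delta$, all responses of the chosen model are within $\omega(k)$ of the truth. On that event, every truly feasible policy is admissible in Step 2. The selected policy therefore has true values at most $V^\star+2H\omega(k)+1$ and $\bar D+2H\omega(k)$.

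Prepending the probe changes each later response by at most $M_1\nu b/H$. The probe itself adds at most $\nu b$ to each total, and the omitted final steps have nonnegative cost. Hence

$$\max\{\operatorname{Regret},\operatorname{Distortion}\}\le2H\omega(k)+(1+M_1)\nu b+H\delta+1.\tag{3}$$

**Theorem 3.5(a).** Take $\mathcal A_0=\mathcal A$, $\nu=A^{C_1k}$ and $b=\lfloor HB^{-2}(16\nu)^{-7}\rfloor$, where $C_1$ is a large integer. If $b\ge1$, then $r\ge\frac12B^{-2}(16\nu)^{-7}$, and so

$$\log(1/\delta)\le CC_1k^2\log A,$$

with $C$ depending only on $B$. A coefficient vector has at most $2A^d$ entries, each bounded by $d!B^d$. Thus

$$\log\mathcal N(\delta/4)\le CC_1A^{2k}k^2\log A.$$

Since $J=\lfloor A^{C_1k}/(16A^2k^3)\rfloor$, the second condition in (2) holds for all $A\ge2$ and $k\ge1$ once $C_1=C_1(B)$ is large. There is then a constant $C_2=C_2(B)\ge1$ such that $b\ge1$ and all of (2) hold whenever

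$$H\ge A^{C_2k}\qquad\text{and}\qquad Hm\ge A^{C_2k^2}.$$

Choose $k=\lfloor\kappa/C_2\rfloor$. If $k=0$, the claim is trivial. Otherwise $\nu^{-k}$, $\nu r$, $\delta$ and $1/H$ are all at most $e^{-k}$. The two lemmas and (3) give the bound $CHe^{-ck}$. ∎

**Theorem 3.4, sufficiency.** Fix $k$, and choose $B\ge1$ so that $M_j\le j!B^j$ for $j\le2k+1$. The preceding parameters satisfy (2) for all large $H$. By (3),

$$\limsup_{H\to\infty}\mathfrak R/H\le2\omega(k)+(2+M_1)e^{-k}.$$

Let $k\to\infty$ and apply Lemma A.1. ∎

**Theorem 3.5(b).** Let $t$ be the value of $\kappa$ in (b). Restrict the actions to a grid of mesh at most $e^{-t}$, with $\log A\le Ct$. Rounding a policy to this grid changes each value by at most $BHe^{-t}$. Apply part (a) with the budget enlarged by that amount. Its exponent is at least

$$c\min\left\{\frac{\log H}{t},\sqrt{\frac{\log(Hm)}t}\right\}\ge ct.\qquad∎$$

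**Theorem 3.6.** By Lemma 3.3 the class is $B$-analytic, and we may assume that $H$ is large. Let $\mathcal A_0$ be the product grid with $Q=\lceil\log^3H\rceil$ Chebyshev nodes per coordinate, so that $A=Q^p$. Take

$$k=\left\lfloor\min\{C_3\log H,\tfrac13\sqrt{\log(Hm)}\}\right\rfloor,\quad \nu=\lceil(\log H)^{2n+8p+6}\rceil,\quad b=\lceil He^{-k}\rceil.$$

Here $C_3\ge2$ is large enough that $\omega(\lfloor C_3\log H\rfloor)\le C/H$.

We have $k\ge\frac14\sqrt{\log H}$, so $\log\nu=o(k)$. Also $e^{-k}\le r\le e^{-k}+1/H$. This gives the first condition in (2) and the bound $\delta\ge e^{-2k^2}$. The third condition follows from $bm\ge Hme^{-k}\ge e^{8k^2}$.

For the second condition, consider two models whose initial states and maps $f,\mathscr L,\mathscr D$ are within $\eta$. By Grönwall's inequality, their responses are within $C\eta$. Their coefficients of order at most $d$ are then within $C(2H)^d\eta$. Fact 3 gives

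$$\log\mathcal N(\delta/4)\le C(\log H)^{2(n+p+1)},$$

whereas $J\ge c(\log H)^{2n+2p+3}$. Thus Lemma A.2 applies.

It remains to pass from $\mathcal A_0$ to all actions. A coefficient of $y_{F,a}$ of order $j\le k$ is a function of $j+1$ actions, including $a$. For complex actions within $\rho$ of the cube, $k$ steps move the state by at most $kC_0/H<\rho$. The coefficient is therefore holomorphic there and bounded by $C_0(2H)^k$.

Apply Fact 4 to one coordinate at a time. At all real actions, the difference between the true and fitted coefficients is at most

$$A^{k+1}\left(\nu^{-k}+Ck(2H)^ke^{-cQ}\right)\le e^{-k}.$$

The last inequality uses $\nu\ge16A^2$ and $k\log H=o(Q)$. Lemma A.1 and (3) now give the result, because $H\delta\le b$ and $\nu b\le\nu+He^{-k/2}$. ∎

### A.2 Proof of Lemma A.1

Let $z$ be the difference of the responses, and fix a word $w$. Keep each letter of $w$ independently with probability $t$, and let $\varphi(t)$ be the expected value of $z$ on the resulting subword. By (1),

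$$\varphi(t)=\sum_I\mu_z(w_I)(t/H)^{|I|},\qquad\varphi(1)=z(w).$$

For $t\in[0,1]$, the derivative $\varphi^{(j)}(t)$ is $j!$ times a sum of $\binom{|w|}{j}$ expected interactions of order $j$ in subwords of $w$. Hence $|\varphi^{(j)}(t)|\le2M_j$. The displayed formula also gives $|\varphi^{(j)}(0)|\le e^{-k}$ for $j\le k$. Thus $|z(w)|\le\omega(k)$.

Now let $M_j=j!B^j$ and $k\ge1$, and let $\varphi$ be any function in the definition of $\omega(k)$. Its Taylor series extend it holomorphically, with modulus at most $4$, to the complex $1/(2B)$-neighborhood $\Omega$ of $[0,1]$. Its Taylor polynomial $T$ of degree $k$ at zero satisfies $|T|\le e^{3/2-k}\le2$ on $\Omega$.

Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(0)=0$. Since $\varphi-T$ vanishes to order $k+1$ at zero, Schwarz's lemma gives

$$|\varphi(1)|\le e^{1-k}+6|\psi(1)|^{k+1}.$$

The number $|\psi(1)|<1$ depends only on $B$.

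Finally, suppose that $\omega(k)$ does not tend to zero. By the Arzelà–Ascoli theorem, there is a smooth limit $\varphi$ with $|\varphi^{(j)}|\le2M_j$, with all derivatives zero at $0$, and with $\varphi(1)\ne0$. Fact 1 rules this out when the series diverges. ∎

### A.3 Proof of Lemma A.2

We first prove a quantitative form of the Schwartz–Zippel lemma.

**Lemma A.3.** Let $P(x)=\sum_{|\alpha|\le d}p_\alpha\prod_{i=1}^N\binom{x_i}{\alpha_i}$. Let $x$ be uniform on $\{0,\ldots,\Gamma-1\}^N$, where $\Gamma=2d^2$. With probability at least $1/2$,

$$|P(x)|\ge(16N\Gamma)^{-d}\max_\alpha|p_\alpha|.$$

*Proof.* Choose $\alpha$ to maximize $|p_\alpha|(4N\Gamma)^{|\alpha|}$. Then $|p_\alpha|\ge(4N\Gamma)^{-d}\max_\beta|p_\beta|$.

Let $\Delta_i$ be the forward difference in $x_i$. On the grid, $\sum_{|\beta|=j}\prod_i\binom{x_i}{\beta_i}\le(N\Gamma)^j$. Therefore

$$|\Delta^\alpha P(x)|\ge|p_\alpha|\Big(1-\sum_{j\ge1}4^{-j}\Big)=\tfrac23|p_\alpha|.$$

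Let $R$ be any polynomial of degree at most $d$, and let $t>0$. On a line in direction $i$, the set $\{|R|<t/2\}$ is a union of at most $d$ intervals. An integer point of this set at which $|\Delta_iR|\ge t$ must be the last integer point of its interval. Hence

$$\Pr(|R|<t/2)\le\Pr(|\Delta_iR|<t)+d/\Gamma.$$

Applying this $|\alpha|$ times shows that $|P|\ge\frac23 2^{-d}|p_\alpha|$, except with probability at most $d^2/\Gamma=1/2$. ∎

**Step 1: Truncation.** Let $z$ be a difference of two responses, and let $|w|\le\nu b$. Group the terms of (1) of order greater than $d$ by their first $d+1$ positions $I$. Each group sums to the interaction among $I$ in the subword that keeps $I$ and all later positions. By (2), dropping these terms causes an error of at most

$$2M_{d+1}\binom{\nu b}{d+1}H^{-d-1}\le2(B\nu r)^{2k+1}\le\delta.\tag{4}$$

We call the reading of the remaining terms the *truncated reading*. It is linear in the coefficient vector $\mu$. Since $\nu r\le1$, its magnitude is at most $e\|\mu\|_\infty$.

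Work in the algebra of noncommuting polynomials in variables $\mathsf X_a$, for $a\in\mathcal A_0$, with all terms of degree greater than $d$ set to zero. Give it the $\ell_1$ norm on coefficients, and write $\mathsf X_u$ for the monomial of the word $u$. Define

$$S(a_1\cdots a_h)=\prod_{i=1}^h(1+\mathsf X_{a_i}/b),\qquad \langle\mu,\mathsf X_u\rangle=\mu(u)r^{|u|}.$$

The truncation of (1) is exactly $\langle\mu,S(w)\rangle$.

**Step 2: One random block detects an error, whatever came before.** Suppose that $|\mu(u)|>\nu^{-k}$ for some $u$ with $|u|\le k$. Consider an $a$-block that follows a history $v$ with $|v|\le\nu b$. Put

$$\mathsf Y_e=(1+\mathsf X_e/b)^b-1,\qquad \bar S=\frac1b\sum_{i=0}^{b-1}(1+\mathsf X_a/b)^i.$$

The truncated reading for pattern $x$ is

$$P(x)=\Big\langle\mu,\ S(v)\prod_{i=1}^N(1+\mathsf Y_{e_i})^{x_i}\ \bar S\Big\rangle.$$

This has the form in Lemma A.3, with

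$$p_\alpha=\langle\mu,S(v)\,\mathsf Y_{e_1}^{\alpha_1}\cdots\mathsf Y_{e_N}^{\alpha_N}\,\bar S\rangle.$$

Every $\mathsf Y$-monomial of degree at most $d$ occurs here, because the list $e_1,\ldots,e_N$ runs through $\mathcal A_0$ a total of $d$ times.

Both $S(v)$ and $\bar S$ have constant term $1$, so they are invertible in the algebra. This is the step that replaces a restart. Their parts of degree $j$ have norm at most $\nu^j$. By the geometric series, the corresponding parts of their inverses have norm at most $(2\nu)^j$. Consequently,

$$Z=S(v)^{-1}\,\mathsf X_u\,\bar S^{-1}\qquad\text{satisfies}\qquad\|Z\|_1\le(d+1)^2(2\nu)^d\le(8\nu)^d.$$

Next, $\mathsf X_e=\sum_{j=1}^d b\binom{1/b}{j}\mathsf Y_e^j$, and each coefficient in this sum has magnitude at most $1$. An $\mathsf X$-monomial of degree $i$ thus expands into $\mathsf Y$-monomials with total absolute weight at most $\binom di\le2^d$. So $Z$ has such an expansion with weight at most $(16\nu)^d$.

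Since $\langle\mu,S(v)Z\bar S\rangle=\mu(u)r^{|u|}$, it follows that

$$\max_\alpha|p_\alpha|\ge(16\nu)^{-d}\nu^{-k}r^k.$$

Condition (2) forces $J\ge1$, so $N\Gamma\le\nu$. By Lemma A.3, a uniformly random pattern satisfies, with probability at least $1/2$,

$$|P(x)|\ge(16\nu)^{-4k}\nu^{-k}r^k\ge8\delta.\tag{5}$$

**Step 3: One probe detects every error.** Let $\mathcal C$ be the set of differences of coefficient vectors from $\mathcal P$ that exceed $\nu^{-k}$ in magnitude on some word of length at most $k$. It has a $\delta$-net contained in $\mathcal C$ of size at most $\mathcal N(\delta/4)^2$.

Draw all patterns independently. For a given net point and action $a$, the probability that (5) fails in all $J$ of the $a$-blocks is at most $2^{-J}$. By (2) and a union bound, some choice of patterns succeeds for every net point and every action. Fix that choice.

If $\mu_z\in\mathcal C$, then for every $a$, some $a$-block gives $z$ a true reading of magnitude at least

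$$8\delta-e\delta-\delta>2\delta,$$

where we used (4). The corresponding readings of two consistent populations differ by at most $2\delta$. Their coefficient differences therefore lie outside $\mathcal C$.

**Step 4: Sampling error.** There are $2AJ\le\nu$ estimates, each an average of $b$ observations. All of them are within $\delta/2$ of the truth, except with probability at most

$$2\nu e^{-bm\delta^2/8}\le2\nu e^{-1/(8\delta)}\le\delta.$$

On this event the true population is consistent, and Step 3 completes the proof. ∎

### A.4 Proofs of Lemma 3.3 and Corollary 4.1

**Lemma 3.3.** Fix a word $w$ and a set $I$ of $k\ge1$ positions. For $i\in I$, multiply the increment at step $i$ by $1+z_i$, where $z_i\in\mathbb C$. Setting $z_i=-1$ deletes that step.

By Cauchy's estimate, $f(\cdot,a)$ is $L$-Lipschitz on each ball of radius $\rho/2$ about a point of $\mathcal S$, where $L=2C_0/\rho$. By Grönwall's inequality, the perturbed trajectory stays within $e^LC_0\sum_i|z_i|/H$ of the original one, provided that this quantity is less than $\rho/2$.

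Put $c_0=\rho e^{-L}/(4C_0)$. The response is then a holomorphic function $Y(z)$, bounded by $C_0$, on the polydisc of radius $R=c_0H/k$. If $R\ge2$, Cauchy's estimate gives

$$|\partial_Iy(w)|=\Big|\int_{[-1,0]^k}\partial_{z_1}\cdots\partial_{z_k}Y\,dz\Big|\le C_0(2/R)^k.$$

If $R<2$, we use $|\partial_Iy(w)|\le2^k\le(4/R)^k$ instead. Since $k^k\le e^kk!$, the lemma holds with $B=4eC_0/c_0$. ∎

**Corollary 4.1.** The maps $f,\mathscr L,\mathscr D$ are $(4C_0/\rho)$-Lipschitz on $\mathcal S$. This follows from Cauchy's estimate for nearby points and from boundedness for distant points. Under any policy, the inequalities of Doob and Grönwall give

$$\mathbb E\max_h\|\tilde s_h-s(a_1\cdots a_{h-1})\|^2\le C/H.$$

Expected totals are therefore within $C\sqrt H$ of those of the deterministic model on the same random plan. Except with probability $CH^{-1/2}$, every realized loss and disparity is also within $H^{-1/4}$ of its deterministic value.

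Run the algorithm of Theorem 3.5(a) with budget $\bar D+C\sqrt H$ and $k=\lfloor c\sqrt{\log H/\log A}\rfloor$. The case $k=0$ is trivial. Otherwise, for small $c$, condition (2) holds and $\delta\ge2H^{-1/4}$. Step 4 above uses only $\delta/2$ of the tolerance, so the deterministic model remains consistent. Bound (3) then holds with an additional term $C\sqrt H$. ∎

### A.5 Proof of the Lower Bounds

Throughout this section $\mathscr D\equiv0$. Every plan is then feasible, so regret is nonnegative on every run.

**Lemma A.4 (An irreversible investment).** Let $\{0,1\}\subseteq\mathcal A\subseteq[0,1]$ and $H\ge4$. Let $x_1=0$ and $x_{h+1}=x_h+a_h/H$. For a nondecreasing $g:[0,1]\to[0,1/2]$, put $\epsilon=(g(3/4)-g(5/8))/16$ and

$$\mathscr L_0(x)=\tfrac12+\epsilon x,\qquad\mathscr L_1(x)=\mathscr L_0(x)-g(x).$$

Let $0<t\le1/8$, and suppose that $g(t)=0$ or $Hm\,g(t)\le1/2$. Then every learner has regret at least $\epsilon tH/8$ for one of the two losses.

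*Proof.* Let $E$ be the event that $x_{\lfloor H/2\rfloor+1}\le t$. While $x\le t$, the two losses differ by at most $g(t)$. Coupling the samples gives $\Pr_0(E^c)+\Pr_1(E)\ge1/2$.

Under $\mathscr L_0$, it is optimal never to move, and regret on $E^c$ is at least $\epsilon tH/2$.

Under $\mathscr L_1$, compare the learner with the plan that always plays $1$. That plan's state is always at least the learner's, and it is at least $3/4$ for at least $H/8$ steps. On $E$, the learner's state never exceeds $5/8$. Regret on $E$ is therefore at least $16\epsilon H/8-\epsilon H=\epsilon H$.

One of the two probabilities is at least $1/4$, which proves the claim. ∎

In these populations, interactions of order $j$ are at most $H^{-j}\|\mathscr L_i^{(j)}\|_\infty$.

**Theorem 3.4, necessity.** Suppose that $\sum_jM_j/M_{j+1}<\infty$. Put $\beta_j=\min\{\eta,2M_j/M_{j+1}\}$, with $\eta$ small enough that $\sum_j\beta_j<1/8$. This sequence is nonincreasing, and the minimum alters only finitely many terms.

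Fact 2 supplies a probability density $\chi$, supported in $[5/8,3/4]$, with $|\chi^{(j)}|\le CM_{j+1}$ for all $j$. Let $g$ be a sufficiently small multiple of its distribution function. Both populations then satisfy Assumption 3.1. Lemma A.4 with $t=1/8$ gives $\mathfrak R=\Omega(H)$. ∎

**Theorem 3.6.** The bound is trivial for $m=\infty$. Otherwise take

$$k=\lceil\sqrt{\log(2Hm)}\rceil,\qquad g(x)=(x/4)^k,\qquad t=8^{-k}.$$

Both populations satisfy Assumption 3.2 with $\rho=1$ and $C_0=2$, with any additional coordinates left unused. They are also $1$-analytic, since $|g^{(j)}|\le j!/2$. We have $Hm\,g(t)\le1/2$ and $\epsilon t\ge e^{-Ck}$, so Lemma A.4 gives regret at least $cHe^{-C\sqrt{\log(Hm)}}$. ∎

The dependence on the action set requires a second construction. Let $\chi_1,\ldots,\chi_A$ be nonnegative functions on $\mathcal A$ that sum to $1$, each of which equals $1$ at some action. For $k=4l$ and $u\in\{1,\ldots,A\}^k$, define

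$$T_u(w)=\frac{k!}{H^k}\sum_{i_1<\cdots<i_k}\prod_{j=1}^k\chi_{u_j}(a_{i_j}),\qquad y_\theta(w)=\frac12-\frac{e^{-k}}4\sum_u\theta_uT_u(w).$$

The loss is $y_\theta$, whatever the current action. Since $\sum_uT_u\le1$, it lies in $[0,1]$ when $\|\theta\|_\infty\le2$. Its interactions of order $j\ge1$ are then at most $e^{-k}k^jH^{-j}\le j!H^{-j}$, so the population is $1$-analytic.

**Lemma A.5 (A hidden sequence of interventions).** There is an absolute constant $A_*$ with the following property. Let $A\ge A_*$, $l\ge1$ and $H\ge8l$. Suppose that $H\le A^l$ or $100Hm\le A^{l^2}$. Then every learner has regret at least $He^{-Cl}$ for some $\theta$ with $\|\theta\|_\infty\le2$.

*Proof.* Draw $u^*$ uniformly, and let

$$\theta=A^{-l/2}Z+\mathbf 1_{u^*},$$

where $Z$ is an independent standard Gaussian vector. Put $\tau=11^{-k}$. For large $A_*$, we have $\|A^{-l/2}Z\|_\infty\le\tau/100$ with probability at least $0.99$.

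*The episode reveals few linear measurements of $\theta$.* Divide it into at most $A^l$ epochs of length at most $\lceil H/A^l\rceil$. Within an epoch, each history has the form $vv'$, where $v$ precedes the epoch and $|v'|\le H/A^l$.

Split each $T_u(vv')$ by the number $j$ of selected positions that lie in $v'$. The terms of $\sum_u\theta_uT_u$ with $j\le l$ are determined, for every $v'$, by one linear measurement of $\theta$ for each suffix of length at most $l$. These measurements depend only on $v$, and there are at most $2A^l$ of them.

When $\|\theta\|_\infty\le2$, the other terms change the loss by at most

$$\frac{e^{-k}}2\sum_{j>l}\binom kjA^{-lj}\le A^{-l^2}.$$

They vanish if $H\le A^l$, since $v'$ is then empty. Simulate the feedback from the retained terms, clipped to $[0,1]$. This uses at most $2A^{2l}$ adaptive linear measurements and reproduces the learner's run to within total variation distance $0.01$.

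*These measurements do not locate $u^*$.* We may take their vectors $b_1,b_2,\ldots$ to be orthonormal. Compare with the null law $\theta=A^{-l/2}Z$. Given the earlier measurements, measurement $i$ has law $N(0,A^{-l})$ under the null, and law $N(b_i(u^*),A^{-l})$ when $u^*$ is planted.

By the chain rule, the Kullback–Leibler divergence from the null law to the planted law, averaged over $u^*$, is at most

$$\frac{A^l}2\cdot\frac{2A^{2l}}{A^{4l}}=A^{-l}.$$

By Pinsker's inequality, the average total variation distance is at most $0.01$. Under the null, the played plan $W$ is independent of $u^*$, so $\mathbb E T_{u^*}(W)\le A^{-k}$. Markov's inequality gives $T_{u^*}(W)\le\tau/100$ with probability at least $0.99$.

*Regret.* Combining these estimates, in the actual episode both $\|A^{-l/2}Z\|_\infty\le\tau/100$ and $T_{u^*}(W)\le\tau/100$ hold with probability at least $0.9$. Since $T_{u^*}$ is nondecreasing along prefixes, the learner then has $\sum_u\theta_uT_u\le\tau/50$ at every step.

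An informed policy plays actions with $\chi_{u^*_1}=1,\ldots,\chi_{u^*_k}=1$ in turn, each for $\lfloor H/(2k)\rfloor\ge H/(4k)$ steps. For at least $H/3$ later steps it has

$$T_{u^*}\ge k!/(4k)^k\ge\tau.$$

The Gaussian term changes its value of $\sum_u\theta_uT_u$ by at most $\tau/100$ per step. Regret on this event is therefore at least $cH\tau e^{-k}$. Averaging over $\theta$ with $\|\theta\|_\infty\le2$ proves the lemma. ∎

**Theorem 3.5(a).** Take $A_*\ge100$. If $A\ge A_*$, let the $\chi_i$ be the indicators of the actions, and apply Lemma A.5 with $l=\lceil\kappa\rceil+1$.

If $A<A_*$, the example used for Theorem 3.6 gives regret at least $cHe^{-C\sqrt{\log(Hm)}}$. Also $\mathfrak R\ge1/2$: let one of two actions, unknown to the learner, have constant loss $0$, and let all others have loss $1$. The larger of these two bounds is at least $cHe^{-C\kappa}$. ∎

**Theorem 3.5(b).** Take $l=\lceil C\kappa\rceil$ and $A=\lfloor e^{2l}\rfloor$. Let the $\chi_i$ be the piecewise linear hat functions on $A$ equally spaced points in the first action coordinate. Then

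$$\sum_i|\chi_i(a)-\chi_i(a')|\le2A\|a-a'\|_\infty,$$

so $y_\theta$ has Lipschitz constant at most $Ake^{-k}\le1$. For a large enough $C$, we have $A\ge A_*$, and either $H\le A^l$ or $100Hm\le A^{l^2}$. Lemma A.5 applies for all large $H$. ∎

### A.6 Preliminary Results

**Fact 1 (Denjoy–Carleman; Hörmander, 1983, §1.3).** Let $M$ be log-convex, with $\sum_jM_j/M_{j+1}=\infty$. If a smooth function on an interval satisfies $|\varphi^{(j)}|\le CM_j$ for all $j$ and vanishes to infinite order at one point, then it is identically zero.

**Fact 2 (Hörmander, 1983, Theorem 1.3.5).** Let $(\beta_j)_{j\ge0}$ be positive, nonincreasing and summable. There is a smooth probability density $\chi$, supported in $[0,\sum_j\beta_j]$, with $|\chi^{(j)}|\le2^j/(\beta_0\cdots\beta_j)$ for all $j$.

**Fact 3 (Kolmogorov and Tikhomirov, 1959).** Consider the functions that are holomorphic and bounded by $C_0$ on the $\rho$-neighborhood of $[0,1]^D$. The logarithm of their covering number at radius $\eta$, in the sup norm on the cube, is $O(\log^{D+1}(1/\eta))$ as $\eta\to0$.

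**Fact 4 (Chebyshev interpolation).** Interpolation at $Q\ge2$ Chebyshev nodes in $[0,1]$ has operator norm at most $Q$ in the sup norm. For a function that is holomorphic and bounded by $1$ on the $\rho$-neighborhood of $[0,1]$, its error is at most $Ce^{-cQ}$, where $c,C>0$ depend only on $\rho$.
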